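# MAINTENANCE BY BIRTH AND DEATH ALONE: THE NEAR-OPTIMAL COST OF ADAPTIVE LOW-RANK REPRESENTATIONS ON ARBITRARY STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that adapts the dimension and orientation of a representation pays for reconstruction error, for each dimension it holds, and for reorganization. We determine how closely it can follow the best trajectory chosen in hindsight, on arbitrary bounded streams and without eigengaps, margins, or a warm start. Reorganization is measured by the number of directions added or removed, so even a tiny rotation is charged in full. If some trajectory has running cost $\mathcal C^*$ and makes $N^*$ births and deaths, an online algorithm attains cost $\mathcal C^*+\widetilde O(\sqrt{\mathcal C^*N^*}+N^*)$ with $\widetilde O(\sqrt{\mathcal C^*N^*}+N^*)$ births and deaths. The hidden factors are polylogarithmic in the horizon $T$ and independent of rank and ambient dimension. We obtain the full trade-off between excess cost and reorganization, with lower bounds that match up to logarithms. The optimal competitive ratio for total cost is $\Theta(\log T/\log\log T)$. Changing rank is necessary for these guarantees: a learner confined to rank $r$ loses a factor $\Omega(r)$, even against trajectories of that same rank.

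## 1 INTRODUCTION

How much reorganization does a low-rank representation need in order to stay nearly optimal while its data change? Anonymous (2026) studies this question on the rank-stratified space

$$\mathcal M=\bigsqcup_{r=0}^p\mathrm{Gr}(r,p),$$

where a birth adds one direction and a death removes one. That work identifies a feedback loop: orientation errors corrupt rank decisions, and rank changes disturb orientation. It controls the loop locally. The learner must start near the target, the relevant eigenvalues must be separated from each other and from the selection threshold, and drift must be slow. Its only global bound on the number of jumps concerns a population that does not drift.

We give a global answer. The stream is arbitrary, and the benchmark is any trajectory in $\mathcal M$, which may be chosen with knowledge of the future. Every change of subspace, including every rotation, must be carried out by births and deaths.

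The difficulty is that accurate online PCA makes small corrections to many directions in every round. Postponing these corrections creates lag, and making them only occasionally creates variance. We design an update whose regret bound contains a negative term at every time scale. These terms pay for replacing the corrections with rare rank-one changes.

Our contributions are:

- We prove a maintenance theorem for arbitrary streams (Theorem 4.3). The learner's running cost is within a factor $1+\varepsilon$ of any trajectory's, plus $\widetilde O(1/\varepsilon)$ for each jump of that trajectory. The bound also covers the price of the learner's own jumps.
- We find the optimal competitive ratio for total cost up to a constant factor (Theorem 3.2).
- We show that the trade-off is optimal up to logarithms and that no fixed-rank tracker can attain it (Section 5).
- We deduce a gap-free guarantee for the linear Gaussian channel of Anonymous (2026), using one sample per round (Section 6).

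**Related work.** Online PCA has optimal regret bounds at prescribed rank, including bounds that scale with the comparator's loss (Warmuth & Kuzmin, 2008; Nie et al., 2016). Nearly optimal regret is now possible in linear memory (Buzaglo et al., 2026). These methods may change their subspace in every round.

Lazy online learning limits the number $S$ of rounds with a change (Kalai & Vempala, 2005; Geulen et al., 2010; Sherman & Koren, 2021). Minibatching gives regret $O(T/\sqrt S)$ (Chen et al., 2020), so regret plus switches is of order $T^{2/3}$. Agarwal et al. (2023) obtain $\widetilde O(\sqrt T+\sqrt d\,T/S)$ in dimension $d$. Mhaisen & Iosifidis (2026) treat moving comparators, also with dimension-dependent bounds. In those models one switch may replace the whole subspace, whereas we charge for each direction. Woodruff & Zhou (2026) bound squared projector movement while approximating the rows already seen, without prediction or a moving comparator.

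Several ingredients are borrowed. The rule in Section 3 is residual sampling (Meyerson, 2001; Bhaskara et al., 2019), analyzed by a volume comparison as in Deshpande & Vempala (2006). Its lower bound follows the pattern of Fotakis (2008). Section 4 uses a nested form of the Lookahead step (Zhang et al., 2019), randomized telescoping (Rhee & Glynn, 2015), sampling of singular components (Wang et al., 2018), determinant doubling (Abbasi-Yadkori et al., 2011), and low-rank updates of rational approximants (Newman, 1964; Bernstein & Van Loan, 2000).

## 2 A RANK-PRICED PREDICTION PROBLEM

Fix a horizon $T\ge2$ and a price $\gamma\in(0,1]$. A stream $x_1,\dots,x_T\in\mathbb R^p$ with $\|x_t\|\le1$ is chosen independently of the learner's random bits. Before seeing $x_t$, the learner selects $U_t\in\mathcal M$. Its running cost is

$$\mathcal C=\sum_{t=1}^T\big[\operatorname{dist}(x_t,U_t)^2+\gamma\dim U_t\big].$$

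**Counting jumps.** The least number of births and deaths leading from $U$ to $U'$ is

$$\delta(U,U')=\dim(U+U')-\dim(U\cap U').$$

The learner makes $N=\sum_t\delta(U_{t-1},U_t)$ jumps, where $U_0=\{0\}$. The difference of projectors $P_U-P_{U'}$ has norm at most one and rank at most $\delta(U,U')$. Thus $N$ also bounds the number of switches, the trace-norm movement, and the squared Frobenius movement.

A *reference* is any trajectory $U^*_1,\dots,U^*_T$. Its running cost $\mathcal C^*$ and jump count $N^*$ are defined in the same way.

The symbols $\lesssim$ and $O$ hide absolute constants, and $\widetilde O$ also hides fixed powers of $\log T$. Scalar functions act on symmetric matrices through their eigenvalues. Our algorithms never leave the span of the data, and projecting a reference onto that span increases neither $\mathcal C^*$ nor $N^*$. We therefore assume $p\le T$ when proving upper bounds.

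## 3 WHAT MAINTENANCE COSTS

Given $h\ge1$, divide time into epochs of length $\tau=\lceil2h/\gamma\rceil$, the last possibly shorter. Holding one direction for a full epoch costs $\gamma\tau\in[2h,3h]$. We first replace the reference by one that is constant on each epoch.

Let $V_e$ be the span of all reference subspaces in epoch $e$, with $V_e=\{0\}$ after the last epoch. Write $P_e$ for its projector and put

$$r_e=\dim V_e,\qquad K^{(e)}=h^{-1}\sum_{t\in e}x_tx_t^\top,\qquad R_e=\operatorname{tr}\big[(I-P_e)K^{(e)}\big].$$

**Lemma 3.1 (Epoch envelope).** *Holding $V_e$ throughout each epoch $e$ has running cost at most $\mathcal C^*+3hN^*$. Moreover,*

$$\sum_e\delta(V_e,V_{e+1})\le4N^*,\qquad\sum_e(r_e+R_e)\le2(\mathcal C^*/h+N^*),\tag{1}$$

*and for every $z>0$,*

$$\log\det(I+zK^{(e)})\le r_e\log(1+zT)+zR_e.\tag{2}$$

Suppose each jump has price $D\ge1$, and take $h=D$. The *residual rule* starts each epoch with the zero subspace. After round $t$, it adds $x_t$ with probability $\operatorname{dist}(x_t,U_t)^2/h$.

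**Theorem 3.2 (Optimal competitive ratio).** *For $T\ge16$, every stream and every reference, the residual rule satisfies*

$$\mathbb E[\mathcal C+DN]\lesssim\frac{\log T}{\log\log T}\,(\mathcal C^*+DN^*).$$

*Conversely, let $T$ be large, $D=1$ and $\gamma=1/T$. For every learner there are a stream and a reference with $\mathcal C^*+N^*\le3$ and $\mathbb E[\mathcal C+N]\gtrsim\log T/\log\log T$.*

The reference in the lower bound is a single fixed line, so the logarithmic loss comes from learning orientation. The upper bound, however, multiplies the running cost as well as the jumps. The next section reduces the factor on the running cost to $1+\varepsilon$.

## 4 HOW THE OPTIMAL RUNNING COST IS APPROACHED

Let $L=\lceil8\log_2T\rceil$ and define

$$w(z)=\frac1{1+e^{L-z}},\qquad f(u)=\frac{2u}{1+u^2},\qquad\vartheta(z)=\tan\Big(\tfrac12\arccos\sqrt{w(z)}\Big).$$

A direction with score $z$ should be held with probability $w(z)$. The angular coordinate $\vartheta$ satisfies $f(\vartheta)^2=1-w$. We use its flattened version

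$$\theta(z)=\operatorname{clip}_{[0,1]}\frac{\vartheta(z)-\vartheta(2L)}{\vartheta(1)-\vartheta(2L)},$$

which equals one for $z\le1$ and zero for $z\ge2L$.

Each epoch begins with a score matrix $0\preceq Z^\circ\preceq2LI$. In the first epoch $Z^\circ=0$.

**Blocks.** The epoch is divided online into blocks $k=0,\dots,m-1$. If block $k$ has $n_k$ rounds and $X_k$ is the sum of their matrices $x_tx_t^\top$, put

$$H_k=X_k-\gamma n_kI,\qquad K_k=h^{-1}\sum_{i<k}X_i,\qquad d_k=\operatorname{rank}Z^\circ+\log_2\det(I+K_k).$$

Write $d=d_m$ for the effective dimension of the epoch.

We keep matrices $I=M_0\preceq M_1\preceq\cdots$ with $M_k\preceq I+K_k\preceq2M_k$. At the start of block $k$, as long as $(I+K_k)v=\mu Mv$ for some $\mu>2$ and $v^\top Mv=1$, replace $M$ by $M+(\mu-1)Mvv^\top M$. This *refresh* has rank one, changes the generalized eigenvalue $\mu$ to one, and more than doubles $\det M$. An epoch therefore contains at most $d$ refreshes.

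Block $k$ ends when the epoch ends or when its weight

$$\omega_k=\operatorname{tr}(M_k^{-1}X_k)+\gamma n_kd_k$$

reaches one.

**Scores.** A dyadic interval of level $j$ is $J=[a,a+2^j)\subseteq[0,2^L)$ with $2^j$ dividing $a$. The letters $a$ and $j$ always refer to the interval $J$ at hand. Let $\mathcal D(k)$ be the partition of $[0,k)$ into dyadic intervals of strictly decreasing length. Set

$$h_j=h(1+j/L),\qquad H_J=\sum_{i\in J}H_i,\qquad Z_k=Z^\circ+\sum_{J\in\mathcal D(k)}\frac{H_J}{h_j}.\tag{3}$$

When two intervals merge, the step taken over them is thus slightly shortened.

**Sampling.** When $J$ first enters $\mathcal D(k)$, form its increment and a compact singular value decomposition:

$$\Delta_J=\theta(Z_{a+2^j})-\theta(Z_a),\qquad\Delta_JM_a^{1/2}=\sum_i\mu_iu_iv_i^\top.$$

Let $\kappa_j=c_0L^42^j/h$ for a sufficiently large absolute constant $c_0$. Draw independent Bernoulli variables $\xi_i$ with means $q_i=\min\{1,\kappa_j\mu_i^2/\sum_l\mu_l^2\}$. Put $\widehat\Delta_J=\sum_i(\xi_i/q_i)\mu_iu_iv_i^\top M_a^{-1/2}$ and

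$$\Theta_k=\theta(Z^\circ)+\sum_{J\in\mathcal D(k)}\big[\widehat\Delta_JM_a+\Delta_J(M_k-M_a)\big]M_k^{-1},\tag{4}$$

$$F_k=2\Theta_k(I+\Theta_k^\top\Theta_k)^{-1},\qquad Q_k=F_k^\top F_k.\tag{5}$$

The increments telescope, so $\mathbb E\Theta_k=\theta(Z_k)$. Since $|f|\le1$, we always have $0\preceq Q_k\preceq I$.

**Algorithm 1** Multiscale birth–death maintenance

1. Draw one threshold $\zeta$ uniformly from $(0,1)$.
2. At the start of each block, refresh $M$ and compute (3)–(5).
3. In round $t$ of block $k$, set $\Pi_t=\mathbf 1[Q_k<\zeta]$. Decompose $\mathbb R^p$ orthogonally into irreducible common invariant lines and planes of $P_{U_{t-1}}$ and $\Pi_t$ (Halmos, 1969). Obtain $U_t$ by adopting $\Pi_t$ on exactly those components where the two projectors differ in norm by more than $tT^{-3}$.
4. At the end of an epoch, put $Z^\bullet=Z^\circ+(2h)^{-1}\sum_kH_k$. Start the next epoch from $Z'=\operatorname{clip}_{[0,2L]}(Z^\bullet)$.

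All steps use polynomially many matrix operations and spectral decompositions.

### 4.1 The two terms that cancel

For $0\preceq Q\preceq I$, define the block cost and the potentials

$$\ell_k(Q)=\langle X_k,Q\rangle+\gamma n_k\operatorname{tr}(I-Q),$$

$$\Phi(Z)=\operatorname{tr}\log(I+e^{Z-LI}),\qquad\Psi(P,Z)=\Phi(Z)-\langle P,Z\rangle.$$

Shortening the step over $J$ earns a Bregman divergence of $\Phi$ in the regret bound. Sampling $\Delta_J$ loses a variance term, which the same divergence dominates. The matrices $M_k$ make the sampling noise small along frequently used directions. As a result, the amount of change depends on the effective dimension $d$ and not on the total energy of the data.

**Proposition 4.1 (One epoch).** *In an epoch of $n$ rounds, every orthogonal projector $P$ satisfies*

$$\mathbb E\sum_k\ell_k(Q_k)\le\sum_k\ell_k(I-P)+2h\big[\Psi(P,Z^\circ)-\Psi(P,Z')\big]+O(L^3d+n/T).$$

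*The ranks of the successive differences of $I,Q_0,\dots,Q_{m-1},I$ have expected sum $O(L^5d)$.*

### 4.2 From low-rank updates to births and deaths

A rank-one update of $Q_k$ can rotate every eigenvector. At a random threshold, however, all but a few of the resulting principal angles are negligible. Write $Q(t)$ for the matrix in use in round $t$, with $Q(0)=I$.

**Proposition 4.2 (Rounding).** *Conditionally on the matrices $Q(t)$, the expected cost of round $t$ is at most $x_t^\top Q(t)x_t+\gamma\operatorname{tr}(I-Q(t))+T^{-2}$, and*

$$\mathbb E\,\delta(U_{t-1},U_t)\lesssim L^2\operatorname{rank}\big(Q(t)-Q(t-1)\big).$$

**Theorem 4.3 (Maintenance on arbitrary streams).** *For every $h\ge1$, every dimension $p$, every stream and every reference, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal C-\mathcal C^*\lesssim L^4\Big(\frac{\mathcal C^*}h+hN^*\Big)+1,\qquad\mathbb E\,N\lesssim L^8\Big(\frac{\mathcal C^*}h+N^*\Big).$$

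**Corollary 4.4 (Prices and budgets).** *Let $c_1$ be a sufficiently large absolute constant.*

1. *For $D\ge1$ and $\varepsilon\in(0,1]$, the choice $h=c_1L^8D/\varepsilon$ gives, for all references simultaneously,*
$$\mathbb E[\mathcal C+DN]\le(1+\varepsilon)\,\mathcal C^*+\widetilde O(DN^*/\varepsilon)+O(1).$$
2. *Let $1\le\bar N\le\bar{\mathcal C}$ and $S\ge c_1L^8\bar N$. Choose $h=\max\{\sqrt{\bar{\mathcal C}/\bar N},\,c_1L^8\bar{\mathcal C}/S\}$. If a reference has $\mathcal C^*\le\bar{\mathcal C}$ and $N^*\le\bar N$, then*
$$\mathbb E N\le S,\qquad\mathbb E\,\mathcal C-\mathcal C^*\le\widetilde O\Big(\sqrt{\bar{\mathcal C}\bar N}+\frac{\bar{\mathcal C}\bar N}S\Big).$$

The corollary follows by substitution. All other proofs are in Appendix A.

## 5 LIMITS OF REORGANIZATION

Both terms in the budget bound are necessary.

**Proposition 5.1 (Matching lower bound).** *Let $p=1$, $\gamma=1/2$, and let $\bar N$ be an integer with $1\le\bar N\le\min\{S,T\}$. Suppose a learner has $\mathbb EN\le S$ on every stream. Then some stream and reference satisfy $N^*\le\bar N$, $\mathcal C^*\le\bar{\mathcal C}:=T/2$, and*

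$$\mathbb E\,\mathcal C-\mathcal C^*\gtrsim\sqrt{\bar{\mathcal C}\bar N}+\bar{\mathcal C}\bar N/S.$$

One might expect that a learner told the correct rank could ignore dimension and track orientation only. The next result shows that this can be much more expensive.

**Proposition 5.2 (Rank must be allowed to change).** *Let $r\ge3$, $p=r+1$, $T=r^2(r+1)$ and $\gamma=1/T$. For every learner with $\dim U_t\le r$, there are a stream and a reference of constant rank $r$ such that*

$$\mathcal C^*+N^*\le4r,\qquad\mathbb E[\mathcal C+N]\ge r^2/48.$$

On the same stream, the residual rule pays $O(r\log r/\log\log r)$ in expectation.

## 6 CONSEQUENCES FOR THE GAUSSIAN CHANNEL

Let $V$ be an orthonormal basis of $U$ and $A=V^\top\Sigma V$. With encoder noise $s>0$, information weight $\beta\ge0$ and rank price $\gamma_0$, the energy of Anonymous (2026) is

$$\mathcal E_\Sigma(U)=\operatorname{tr}\Sigma-\operatorname{tr}\big[V^\top\Sigma^2V(A+sI)^{-1}\big]-\tfrac\beta2\log\det(I+A/s)+\gamma_0\dim U.$$

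Put $b(\lambda)=\lambda^2/(\lambda+s)+\frac\beta2\log(1+\lambda/s)$. Theorem 3.1 of that paper gives

$$\min_U\mathcal E_\Sigma(U)=\operatorname{tr}\Sigma-\sum_i\big(b(\lambda_i(\Sigma))-\gamma_0\big)_+.$$

Suppose $\gamma_0=b(\lambda_c)$ with $\lambda_c\in(0,1]$.

**Corollary 6.1 (Gap-free maintenance under drift).** *Let $x_t\sim\mathcal N(0,\Sigma_t)$ be independent, with $\operatorname{tr}\Sigma_t\le1$ and $\|\Sigma_{t+1}-\Sigma_t\|\le\rho$. Suppose each $\Sigma_t$ has at most $r$ eigenvalues above $\lambda_c$, where $r\ge1$, and $\sum_i\min\{\lambda_i(\Sigma_t),\lambda_c\}\le\bar c\le1$. Assume*

$$\varepsilon:=(\bar c\,r^2\rho)^{1/3}+(\bar c\,r/T)^{1/2}\le\bar c.$$

*Then Algorithm 1, run on truncated and rescaled samples with $h=\bar c/\varepsilon$, satisfies*

$$\frac1T\sum_t\mathbb E\big[\mathcal E_{\Sigma_t}(U_t)-\min\mathcal E_{\Sigma_t}\big]\le\Big(1+\frac\beta{2s}\Big)\widetilde O(\varepsilon),\qquad\frac{\mathbb EN}T\le\widetilde O(\varepsilon).$$

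The learner starts from the zero subspace. Eigenvalues may coincide, cross each other, or remain at the threshold.

## 7 DISCUSSION

Our guarantees concern cost. They do not assert recovery of the optimal rank or subspace, which cannot be identified without margins and gaps. They hold in expectation, for streams that do not react to the learner's randomness.

Three matters remain open. The powers of $L$ in Theorem 4.3 are large and have not been optimized. The best choice of $h$ requires an estimate of $\mathcal C^*/N^*$. Finally, Algorithm 1 stores several matrices, whereas the residual rule stores only a basis of its current subspace. We do not know whether the optimal trade-off can be reached with so little memory.

## 8 CONCLUSION

Dimension and orientation can be maintained together on every bounded stream. Up to logarithms, the worst-case trade-off between accuracy and reorganization is the same as for deciding whether to hold one known direction. Learning orientation adds an unavoidable factor of order $\log T/\log\log T$ to the competitive ratio, and the freedom to change rank keeps that factor from becoming polynomial.

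## A PROOFS

### A.1 The epoch envelope and the residual rule

*Proof of Lemma 3.1.* Let $\mathcal C_e$ be the reference's running cost in epoch $e$, and let $N_e=\sum_{t\in e}\delta(U^*_{t-1},U^*_t)$. Start from any $t\in e$ and move forward and backward through the epoch. Each jump enlarges the span of the visited subspaces by at most one dimension. Hence $U_t^*\subseteq V_e$ and $r_e\le\dim U_t^*+N_e$. This proves the running-cost bound and gives $R_e\le\mathcal C_e/h$.

Averaging over a full epoch gives $r_e\le\mathcal C_e/(2h)+N_e$. In the last epoch we use $r_e\le N^*$. Passing through the two reference subspaces at an epoch boundary gives $\delta(V_e,V_{e+1})\le N_e+2N_{e+1}$. Summing these bounds proves (1).

All eigenvalues of $K^{(e)}$ are at most $T$. By Ky Fan's principle, those after the first $r_e$ sum to at most $R_e$. This proves (2). ∎

*Proof of the upper bound in Theorem 3.2.* Let $\mathcal B$ be the set of rounds of epoch $e$ that cause a birth. For a fixed set $A$ of rounds,

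$$\Pr(\mathcal B=A)\le\prod_{t\in A}\frac{\operatorname{dist}(x_t,\operatorname{span}\{x_u:u\in A,\ u<t\})^2}h=\det\big(x_t^\top x_u/h\big)_{t,u\in A}.$$

Summing principal minors gives $\mathbb Ez^{|\mathcal B|}\le\det(I+zK^{(e)})$. Take $z=\log T$. Jensen's inequality and (2) give

$$\mathbb E|\mathcal B|\lesssim\frac{\log T}{\log\log T}(r_e+R_e).$$

The expected reconstruction error in the epoch equals $h\,\mathbb E|\mathcal B|$. The dimensions held cost at most $3h|\mathcal B|$, and the births and later deaths cost at most $2h|\mathcal B|$. Sum over epochs and apply (1). ∎

### A.2 Scalar and spectral estimates

Put $\psi=f\circ\theta$ and $\alpha=\arccos\sqrt w$. The half-angle formulas give $1-\sqrt w\le\vartheta\le\sqrt{1-w}$. Therefore $1-\vartheta(1)$ and $\vartheta(2L)$ are at most $e^{(1-L)/2}$, and so is $|\theta-\vartheta|$. The denominator defining $\theta$ is at least $1/2$. Since $f$ is 2-Lipschitz and $|f|\le1$,

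$$|\psi^2-(1-w)|\le4e^{(1-L)/2}\le T^{-2}.\tag{6}$$

The function $\Phi$ is convex with gradient $w(Z)$. Its Bregman divergence is

$$B(A,Z)=\Phi(A)-\Phi(Z)-\langle w(Z),A-Z\rangle.$$

**Lemma A.1.** *For symmetric $A,Z$ and $g\in\{\theta,\psi\}$,*

$$\big\|(g(Z)-g(A))(I+A_+)^{1/2}\big\|_F^2\lesssim L\,B(A,Z).$$

*Proof.* Let $(z_i,u_i)$ and $(y_l,v_l)$ be orthonormal eigensystems of $Z$ and $A$. Each side equals the sum of its scalar version at $(y_l,z_i)$ with weights $\langle u_i,v_l\rangle^2$. Since $f$ is Lipschitz, it suffices to prove

$$(1+y_+)(\theta(z)-\theta(y))^2\lesssim L\,B(y,z)\qquad(y,z\in\mathbb R).$$

Here $B(y,z)$ is the relative entropy of $\mathrm{Bernoulli}(w(z))$ with respect to $\mathrm{Bernoulli}(w(y))$. By Jensen's inequality,

$$B(y,z)\ge-2\log\cos(\alpha(z)-\alpha(y))\ge(\alpha(z)-\alpha(y))^2\ge\tfrac14(\theta(z)-\theta(y))^2.$$

This settles the case $y\le3L$.

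If $y>3L$, then $\theta(y)=0$, and we may assume $z<2L$. For $u\ge2L+1$ we have $1-w(u)\le\frac12(1-w(z))$. Thus

$$B(y,z)=\int_z^y(w(u)-w(z))\,du\ge\tfrac12(y-2L-1)(1-w(z))\gtrsim(1+y)\theta(z)^2,$$

because $\theta\le2\sqrt{1-w}$. ∎

Within an epoch, $h\le h_j\le2h$ and $\gamma\tau\le3h$ imply

$$\tfrac12K_k-3I\preceq Z_k\preceq Z^\circ+K_k.$$

The upper bound shows that at most $d_k$ eigenvalues of $Z_k$ exceed one. The lower bound controls $M_k$. Together with $\theta(z)^2\le(1+2L)/(1+z_+)$, they yield

$$\operatorname{rank}(I-\theta(Z_k))\le d_k,\qquad M_k\preceq7\big(I+(Z_k)_+\big),\qquad\psi(Z_k)^2\preceq4\theta(Z_k)^2\preceq O(L)\,M_k^{-1}.\tag{7}$$

**Lemma A.2.** *In every epoch, $\omega_k\lesssim L$ and $m-1\le\sum_k\omega_k\le7hd$. The effective dimensions $d^{(e)}$ of the epochs satisfy*

$$\sum_ed^{(e)}\lesssim L(\mathcal C^*/h+N^*).$$

*Proof.* In a full epoch, $Z^\bullet$ is obtained from $Z^\circ+K_m/2$ by subtracting $\gamma\tau/(2h)\ge1$ times the identity. For any projector $P$, Ky Fan's principle therefore gives

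$$\begin{aligned}\operatorname{tr}Z'+\operatorname{rank}Z'&\le\sum_i\min\{\lambda_i(Z^\circ+K_m/2),\,2L+1\}\\&\le\operatorname{tr}Z^\circ+(2L+1)\operatorname{tr}P+\tfrac12\operatorname{tr}[(I-P)K_m].\end{aligned}\tag{8}$$

Take $P=P_e$ and sum over epochs. The traces telescope, so the ranks of all starting matrices sum to $O(L)\sum_e(r_e+R_e)$. With (1) and (2), this bounds $\sum_ed^{(e)}$.

Next take $P=0$. Since $\operatorname{tr}K_m\le3/\gamma$ and $\operatorname{rank}Z'\ge\operatorname{tr}Z'/(2L)$, induction in (8) gives $\operatorname{tr}Z^\circ\le4L/\gamma$ and $\operatorname{rank}Z^\circ\le(4L+2)/\gamma$. Thus $\gamma d\lesssim L$. A block has weight below one before its last round. Hence $\operatorname{tr}(M_k^{-1}X_k)\le2$ and $\omega_k\le2+\gamma d\lesssim L$.

Finally let $y_k=h^{-1}\operatorname{tr}[(I+K_k)^{-1}X_k]\le2$. Then

$$\operatorname{tr}(M_k^{-1}X_k)\le2hy_k\le4h\log_2(1+y_k)\le4h(d_{k+1}-d_k).$$

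Summing gives $\sum_k\omega_k\le4hd+\gamma\tau d\le7hd$. Every block except the last has weight at least one. ∎

### A.3 The gain at every time scale

Set $H_k=0$ for $k\ge m$. For each dyadic interval $J$ define

$$Z_J^+=Z_a+H_J/h_j,\qquad B_J=B(Z_a,Z_J^+),\qquad v_J=h_j\big[\Phi(Z_J^+)-\Phi(Z_a)\big].$$

For $J=\{k\}$ we use the subscript $k$. By the definition of $B$,

$$\langle w(Z_J^+),H_J\rangle=v_J+h_jB_J.\tag{9}$$

If $J$ is the left half of its parent, then $Z_J^+=Z_{a+2^j}$. Consequently, for any interval $J$ with halves $J'$ and $J''$,

$$v_{J'}+v_{J''}=h_{j-1}\big[\Phi(Z_a+H_J/h_{j-1})-\Phi(Z_a)\big].$$

Bound the first potential below by the tangent plane at $Z_J^+$ and use (9):

$$v_{J'}+v_{J''}\ge\frac{h_{j-1}}{h_j}v_J+\Big(1-\frac{h_{j-1}}{h_j}\Big)(v_J+h_jB_J)=v_J+\frac hLB_J.$$

Sum over the tree, and apply (9) at its leaves. Since $h_L=2h$,

$$\sum_k\langle w(Z_k^+),H_k\rangle\ge2h\big[\Phi(Z^\bullet)-\Phi(Z^\circ)\big]+h\sum_kB_k+\frac hL\sum_{J:\,j\ge1}B_J.\tag{10}$$

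The score $Z_k^+$ uses block $k$, so we must bound the cost of using $Z_k$ in its place. Put $F=\psi(Z_k)$ and $F_+=\psi(Z_k^+)$. Lemma A.1 and (7) give $\|(F_+-F)M_k^{1/2}\|_F^2\lesssim LB_k$. Hence

$$\|Fx\|^2-\|F_+x\|^2\le2\|Fx\|\,\|(F-F_+)x\|\lesssim L\sqrt{B_k}\;x^\top M_k^{-1}x.$$

On an invariant subspace of codimension at most $d_k$ we have $F=I$, while $F_+^2\preceq I$ everywhere. Therefore

$$\operatorname{tr}(F_+^2-F^2)\le d_k\|F_+^2-F^2\|\lesssim d_k\sqrt{LB_k}.$$

Adding these estimates and using $\omega_k\lesssim L$,

$$\ell_k(\psi(Z_k)^2)-\ell_k(\psi(Z_k^+)^2)\le O\big(L\omega_k\sqrt{B_k}\big)\le\frac h2B_k+O(L^3\omega_k/h).\tag{11}$$

### A.4 The loss from sampling

For a fixed stream, the blocks, the scores and the matrices $M_k$ are deterministic. By (4),

$$\Xi:=\Theta_k-\theta(Z_k)=\sum_{J\in\mathcal D(k)}\sum_i(\xi_i/q_i-1)\,\mu_iu_ig_i^\top,\qquad g_i=M_k^{-1}M_a^{1/2}v_i.$$

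The coefficients $(\xi_i/q_i-1)\mu_i$ are independent and centered. Those belonging to $J$ have variance at most

$$\sigma_J^2:=\|\Delta_JM_a^{1/2}\|_F^2/\kappa_j\lesssim LB_J/\kappa_j.\tag{12}$$

The inequality follows from Lemma A.1 and (7), because every $J\in\mathcal D(k)$ is a left half.

For each $J$ we have $\sum_ig_ig_i^\top\preceq M_k^{-1}M_aM_k^{-1}\preceq M_k^{-1}\preceq I$, and there are at most $2d_k$ terms by (7). With $\sigma^2=\sum_{J\in\mathcal D(k)}\sigma_J^2$, it follows that

$$\mathbb E\,\Xi^\top\Xi\preceq\sigma^2M_k^{-1},\qquad\mathbb E\,\Xi\Xi^\top\preceq\sigma^2I,\qquad\mathbb E\|\Xi\|_F^2\le2d_k\sigma^2.\tag{13}$$

We now pass these bounds through the nonlinear map (5). Put

$$Y=\begin{pmatrix}0&\theta(Z_k)\\\theta(Z_k)&0\end{pmatrix},\qquad\Omega=\begin{pmatrix}0&\Xi^\top\\\Xi&0\end{pmatrix}.$$

The lower-left blocks of $f(Y)$ and $f(Y+\Omega)$ are $F=\psi(Z_k)$ and $F_k$. Also $f(u)=2\operatorname{Re}(u-\mathrm i)^{-1}$. The resolvents $G=(Y-\mathrm iI)^{-1}$ and $\widetilde G=(Y+\Omega-\mathrm iI)^{-1}$ are contractions, and

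$$\widetilde G-G=-\widetilde G\Omega G=-G\Omega G+G\Omega\widetilde G\Omega G.\tag{14}$$

We have $\mathbb E\Omega=0$, and (13) gives $\mathbb E\Omega^2\preceq\sigma^2I$.

Fix $x$, and put $y=(x,0)$ and $\nu=x^\top M_k^{-1}x$. Since $Gy=\mathrm iy-\mathrm iGYy$, equations (7) and (13) give

$$\mathbb E\|\Omega Gy\|^2\le2\,\mathbb E\|\Xi x\|^2+2\sigma^2\|\theta(Z_k)x\|^2\lesssim L\sigma^2\nu.$$

The first identity in (14) now gives $\mathbb E\|(F_k-F)x\|^2\lesssim L\sigma^2\nu$. In the second identity the linear term has mean zero. By Cauchy–Schwarz and (7),

$$\big|\mathbb E\langle Fx,(F_k-F)x\rangle\big|\le2\sigma\|Fx\|\,\big(\mathbb E\|\Omega Gy\|^2\big)^{1/2}\lesssim L\sigma^2\nu.$$

Thus $\mathbb E\|F_kx\|^2-\|Fx\|^2\lesssim L\sigma^2\nu$.

For the rank term, write $\|\cdot\|_1$ for the trace norm. Using $\|F\|\le1$ and the second identity in (14),

$$\mathbb E\operatorname{tr}(F^2-Q_k)\le-2\langle F,\mathbb EF_k-F\rangle\le2\|\mathbb EF_k-F\|_1\le4\,\mathbb E\|\Omega\|_F^2\lesssim d_k\sigma^2.$$

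Combining the two terms gives

$$\mathbb E\,\ell_k(Q_k)-\ell_k(F^2)\lesssim L\omega_k\sigma^2\lesssim L^2\sigma^2.$$

An interval of level $j$ belongs to $\mathcal D(k)$ for at most $2^j$ values of $k$. By (12) and the choice of $\kappa_j$, a large enough $c_0$ ensures

$$\sum_k\big[\mathbb E\,\ell_k(Q_k)-\ell_k(\psi(Z_k)^2)\big]\le O(L^3)\sum_J\frac{2^jB_J}{\kappa_j}\le\frac h{2L}\sum_JB_J.\tag{15}$$

### A.5 Proof of Proposition 4.1

*Cost.* By (6) and $p\le T$,

$$\ell_k(\psi(Z_k^+)^2)\le\operatorname{tr}X_k-\langle w(Z_k^+),H_k\rangle+2n_k/T.$$

Combine this with (10), (11), (15) and Lemma A.2. The divergences in (10) absorb those in (11) and (15), leaving

$$\mathbb E\sum_k\ell_k(Q_k)\le\sum_k\operatorname{tr}X_k-2h\big[\Phi(Z^\bullet)-\Phi(Z^\circ)\big]+O(L^3d+n/T).$$

Since $\sum_k\ell_k(I-P)=\sum_k\operatorname{tr}X_k-2h\langle P,Z^\bullet-Z^\circ\rangle$, this is the claimed bound with $Z^\bullet$ in place of $Z'$.

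By convexity,

$$\Psi(P,Z')-\Psi(P,Z^\bullet)\le\langle w(Z')-P,\,Z'-Z^\bullet\rangle.$$

Evaluate the right side in an eigenbasis of $Z^\bullet$. The diagonal entries of $P$ lie in $[0,1]$, and both $w(0)$ and $1-w(2L)$ are at most $e^{-L}$. Clipping moves each eigenvalue by at most $\|Z^\bullet-Z^\circ\|\le n/(2h)$. The right side is therefore at most $e^{-L}pn/(2h)\le n/(2hT)$, which proves the cost bound.

*Ranks.* By (14), a change of rank $q$ in $\Theta_k$ changes $Q_k$ by rank at most $8q$. Also $\Theta=I$ gives $Q=I$. It suffices to count changes along $I,\Theta_0,\dots,\Theta_{m-1},I$. We treat the parts of (4) separately.

- Introducing and removing $\theta(Z^\circ)-I$ contributes at most $2d$.
- Changes of the common factor $M_k^{-1}$ contribute at most $d$.
- Each term $\widehat\Delta_JM_a$ is added once and removed once, and its expected rank is at most $\kappa_j$. At most $(m-1)/2^j\le7hd/2^j$ intervals of level $j$ are used. Each level contributes $O(L^4d)$ in expectation.
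- Adding, updating and removing $\Delta_J(M_k-M_a)$ contributes at most twice the number of refreshes inside the parent of $J$. At a fixed level these parents are disjoint, so each level contributes at most $2d$.

Summing over the $L$ levels gives $O(L^5d)$. ∎

### A.6 Rounding and proof of Theorem 4.3

*Proof of Proposition 4.2.* The threshold is independent of the matrices $Q(t)$, so $\mathbb E\Pi_t=I-Q(t)$. Step 3 ensures $\|P_{U_t}-\Pi_t\|\le tT^{-3}\le T^{-2}$. In particular the two projectors have equal rank. This proves the cost bound.

On a common invariant line where $P_{U_{t-1}}$ and $\Pi_t$ disagree, their difference has one singular value, equal to one, and the correction takes one jump. On an irreducible invariant plane it has two equal singular values, and the correction takes two jumps. Thus $\delta(U_{t-1},U_t)$ is at most the number of singular values of $P_{U_{t-1}}-\Pi_t$ above $tT^{-3}$. In particular there is no jump when $Q(t)=Q(t-1)$.

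Define

$$\chi(u)=\Bigg[1+\prod_{i=0}^L\Big(\frac{2^{-i}-u}{2^{-i}+u}\Big)^{2L}\Bigg]^{-1}.$$

This rational function has degree at most $2L(L+1)$, has no real poles, and satisfies $\chi(-u)=1-\chi(u)$. For $u\in[2^{-L},1]$, every ratio has modulus at most one and some ratio has modulus at most $1/3$. Hence $\chi$ is within $9^{-L}\le T^{-3}/2$ of $\mathbf 1[u>0]$ whenever $2^{-L}\le|u|\le1$.

Let $q=\operatorname{rank}(Q(t)-Q(t-1))\ge1$. Over $\mathbb C$, the function $\chi$ is a product of at most $2L(L+1)$ fractional linear factors without real poles. By the resolvent identity, each factor changes by rank at most $q$ between the arguments $\zeta I-Q(t-1)$ and $\zeta I-Q(t)$. The product therefore changes by rank at most $2L(L+1)q$.

Suppose $\zeta$ is at distance at least $2^{-L}$ from the spectra of $Q(t-1)$ and $Q(t)$. Then $P_{U_{t-1}}-\Pi_t$ is a matrix of rank at most $2L(L+1)q$ plus a matrix of norm at most $(t-1)T^{-3}+T^{-3}$. So at most $2L(L+1)q$ jumps occur. The complementary event has probability at most $4p\,2^{-L}$ and causes at most $p$ jumps. It contributes $O(1)$ to the expectation. ∎

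*Proof of Theorem 4.3.* Apply Proposition 4.1 with $P=P_e$ in each epoch. Write $Z^\circ_e$ for the starting scores. The terms $\Phi$ telescope to $\Phi(0)-\Phi(Z^\circ_{\rm end})\le0$. Summation by parts and (1) give

$$\sum_e\big[\Psi(P_e,Z_e^\circ)-\Psi(P_e,Z^\circ_{e+1})\big]\le\sum_e\langle P_e-P_{e+1},Z^\circ_{e+1}\rangle\le2L\sum_e\delta(V_e,V_{e+1})\le8LN^*.$$

Lemma 3.1 and Proposition 4.2 now yield

$$\mathbb E\,\mathcal C\le\mathcal C^*+O\Big(hLN^*+L^3\sum_ed^{(e)}+1\Big),\qquad\mathbb EN\lesssim L^7\sum_ed^{(e)}.$$

Lemma A.2 completes the proof. ∎

### A.7 Lower bounds

In each argument we use a random stream, and averaging then supplies a fixed one.

Let $v$ be uniform on the unit sphere of $\mathbb R^p$, and let $U$ have codimension $q\ge1$. The variable $\operatorname{dist}(v,U)^2$ has mean $q/p$ and second moment at most $3(q/p)^2$. By Paley–Zygmund, it is at least $q/(2p)$ with probability at least $1/12$. For fixed $y$ and $\eta>0$, one of $y\pm\eta v$ is at least as far from $U$ as $\eta v$. By symmetry,

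$$\Pr\big[\operatorname{dist}(y+\eta v,U)^2\ge\eta^2q/(2p)\big]\ge1/24.\tag{16}$$

*Proof of the lower bound in Theorem 3.2.* Let $m\ge4$ be the largest integer with $2m^m\le T$, and let $p=2m$. Draw independent uniform unit vectors $v_0,\dots,v_m$, and put $y_j=\frac12\sum_{i\le j}m^{-i/2}v_i$. In stage $j=1,\dots,m$, present $y_j$ for $m^j$ rounds. Fill the remaining rounds with zeros.

Since $\|y_j-y_m\|^2\le m^{-j-1}$, the line through $y_m$ has total reconstruction error at most one. It costs one to hold and needs one birth. Hence $\mathcal C^*+N^*\le3$.

If, with probability at least $1/2$, the learner's dimension ever exceeds $m$, then $\mathbb EN\ge m/2$. Otherwise each stage begins at codimension at least $m$ with probability at least $1/2$. By (16), with probability at least $1/48$ the initial squared distance to $y_j$ is at least $m^{-j}/16$. The learner must then jump during the stage or pay at least $1/16$. In both cases $\mathbb E[\mathcal C+N]\gtrsim m\asymp\log T/\log\log T$. ∎

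*Proof of Proposition 5.1.* We use the standard block construction for switching costs. Fix an integer $n\le T/\bar N$. Form $\bar N$ segments, each consisting of $\lfloor T/(\bar Nn)\rfloor$ runs of $n$ rounds. On each run, $x_t$ equals an independent fair bit. On leftover rounds set $x_t^2=1/2$, so that both subspaces cost $1/2$.

The reference chooses the better subspace on each segment. Then $N^*\le\bar N$ and $\mathcal C^*\le T/2$. Khintchine's inequality gives $\mathbb E\,\mathcal C^*\le T/2-c\sqrt{T\bar Nn}$ for an absolute $c\in(0,1]$.

Keeping the subspace held at the start of a run costs $n/2$ in expectation, and jumping within the run saves at most $n/2$. Thus $\mathbb E\,\mathcal C\ge T/2-Sn/2$. For $n=1$ we have $\mathbb E\,\mathcal C=T/2$, which gives excess cost $c\sqrt{T\bar N}$.

Now put $n=\lfloor c^2T\bar N/S^2\rfloor\le T/\bar N$. If $n\ge1$, the excess cost is at least $\frac c2\sqrt{T\bar Nn}\gtrsim T\bar N/S$. If $n=0$, then $T\bar N/S\le\sqrt{T\bar N}/c$ and the first bound suffices. ∎

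*Proof of Proposition 5.2.* Present $r^2$ independent uniform unit vectors, each for $r+1$ rounds. The reference holds the span of each successive group of $r$ vectors. It has no reconstruction error, so $\mathcal C^*=r$. Any two hyperplanes are at most two jumps apart, so $N^*\le3r$.

By (16), each new vector has squared distance at least $1/(2(r+1))$ from the learner's subspace with probability at least $1/24$. The learner then jumps or pays at least $1/2$. Summing over the vectors gives $r^2/48$. ∎

### A.8 Proof of Corollary 6.1

Put $\ell_\Sigma(U)=\operatorname{tr}[(I-P_U)\Sigma]+\lambda_c\dim U$. Let $\lambda_i$ and $\mu_i$ be the decreasing eigenvalues of $\Sigma$ and $A=V^\top\Sigma V$, so that $\mu_i\le\lambda_i$. Since $V^\top\Sigma^2V\succeq A^2$,

$$\mathcal E_\Sigma(U)-\min\mathcal E_\Sigma\le\sum_{i\le\dim U}\big[b(\lambda_i\vee\lambda_c)-b(\mu_i)\big]+\sum_{i>\dim U}\big[b(\lambda_i\vee\lambda_c)-b(\lambda_c)\big].$$

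If $b$ is replaced by the identity, the right side equals $\ell_\Sigma(U)-\min\ell_\Sigma$. Because $0\le b'\le1+\beta/(2s)$,

$$\mathcal E_\Sigma(U)-\min\mathcal E_\Sigma\le\Big(1+\frac\beta{2s}\Big)\big[\ell_\Sigma(U)-\min\ell_\Sigma\big].\tag{17}$$

Give the algorithm the samples $x_t\mathbf 1[\|x_t\|^2\le8L]/\sqrt{8L}$ and the price $\lambda_c/(8L)$. Since $\mathbb Ee^{\|x_t\|^2/4}\le\sqrt2$, truncation changes the total expected cost by $O(1)$. Rescaling loses a factor $O(L)$ in the error terms. As $U_t$ is independent of $x_t$, its expected untruncated cost is $\mathbb E\,\ell_{\Sigma_t}(U_t)$.

Let the reference reset to the smallest population optimum every $n=\lceil\bar cr/\varepsilon^2\rceil$ rounds. The assumptions give $1\le\bar cr/\varepsilon^2\le T$ and $\varepsilon T\ge1$. The reference's excess population cost is at most $2r\rho n\le4\varepsilon$ per round. Since $\min\ell_{\Sigma_t}\le\bar c$,

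$$\mathbb E\,\mathcal C^*\le5\bar cT,\qquad N^*\le4rT/n\le4\varepsilon^2T/\bar c.$$

With $h=\bar c/\varepsilon$, both bounds in Theorem 4.3 are $\widetilde O(\varepsilon T)$ in expectation. Adding the reference's excess cost and applying (17) proves the corollary. ∎
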